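# Planar Hub Location with a Fixed Number of Hubs: A Complexity Dichotomy for Semialgebraic Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planar hub location problem asks for positions of $K$ hubs and an assignment of each demand point to one hub, such that the total routing cost is minimal. For two hubs and a block norm it is known to be polynomially solvable. We show that, unless P = NP, this is the only polynomial case among all $K\ge2$, all semialgebraic norms and all rational discount factors in $(0,1)$. In particular, O'Kelly's Euclidean 2-hub problem is NP-hard. For two hubs and a semialgebraic norm we construct a finite dominating set of lines, which gives a $(1+\varepsilon)$-approximation with a running time almost linear in $1/\varepsilon$. Under the Strong Exponential Time Hypothesis this exponent is optimal whenever the norm is not a block norm. For three or more hubs, no norm admits a polynomial approximation scheme unless P = NP.

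**Keywords:** Planar Hub Location, Finite Dominating Set, NP-Hardness, Approximation Scheme, Parametric Minimum Cut

## 1 Introduction

In a hub network, the traffic between two demand points travels from its origin to a hub, from there at a discounted rate to a second hub, and finally to its destination. In the planar single allocation model of O'Kelly [O'K86], the hubs may be placed anywhere in the plane and every demand point uses exactly one of them. With two hubs, each half of the problem is easy. For a given assignment the locations solve a convex program, and for given locations the assignment is a minimum cut.

Maier, Ullmert and Hamacher [MUH18] combined the two halves by means of a finite dominating set (FDS). They obtained a polynomial algorithm for block norms and an approximation scheme for the Euclidean norm whose running time grows like $\varepsilon^{-2}$. They left open the case of a fixed number $K\ge3$ of hubs. Their work also raises the questions whether approximation is necessary in the Euclidean case, and how fast it can be done.

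In this paper we answer these questions for all semialgebraic norms, a class which contains every $l_p$-norm with rational $p\ge 1$. One curved arc on the unit circle is enough to make the 2-hub problem NP-hard. The difficulty lies entirely in finding the *line* through the two hubs. Once this line is known, the problem can be solved to high precision in polynomial time, and we show that about $1/\varepsilon$ candidate lines suffice, up to factors polynomial in the input length and $\log(1/\varepsilon)$. For curved norms, our hardness proof yields a conditional lower bound with the same exponent. From three hubs on, the problem is hard to approximate for every norm.

Section 2 reviews related work. Section 3 defines the problem and states the results. The approximation scheme is developed in Section 4. The lower bounds are proved for two hubs in Section 5 and for more hubs in Section 6. Section 7 gives a summary and open questions.

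## 2 Literature Review

The planar problem with one and two hubs was introduced in [O'K86], where the Euclidean 2-hub case is solved numerically under the assumption of non-overlapping partitions. For the 2-median problem, which has no traffic between the facilities, enumerating the partitions by a line is exact [Dre84]. A location-allocation heuristic for several interacting hubs is given in [AB92]. A different continuous model, with random demand and one hub per trip, is studied in [WGN25]. If $K$ is part of the input, NP-hardness is inherited from the planar $K$-median problem [MS84].

For *given* hub locations, the allocation problem is polynomial with two hubs [SP97] and NP-hard with three [SP00]. Section 6 is a short geometric counterpart of the latter result, based on the three-terminal cut problem [DJP+94]. The work closest to ours is [MUH18]. Its approximation scheme uses the polyhedral approximation of [CHKN00] and, without location constraints, solves $O(M^4\varepsilon^{-2})$ allocation problems for $M$ demand points. We know of no better dependence on $\varepsilon$ and of no earlier hardness result for two hubs in the plane.

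Several of our tools are classical. Minimum cuts are nested under monotone changes of parameters [Top78, GGT89], and convex labeling costs decompose into cuts over level sets [Hoc01]. Without monotonicity, the number of parametric minimum cuts can be superpolynomial [Car83]. Proving hardness by letting exponentially many vertices compete against a nonconvex term of low rank goes back to [PV91, Mat96]. We also use the cut representation of quadratic polynomials with nonpositive interactions [PR75] and the representation of negative monomials by auxiliary variables [Rhy70].

## 3 Problem Definitions and Main Results

### 3.1 Preliminaries

We write $[N]=\{1,\dots,N\}$ and denote the Euclidean norm by $|\cdot|$. A *block norm* is a norm whose unit ball is a polygon.

**Definition 3.1**
A norm $\gamma$ on $\mathbb R^2$ is *semialgebraic* if its unit ball is described by a Boolean combination of polynomial inequalities with integer coefficients.

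A semialgebraic function of one variable is analytic and monotone on each piece of a finite partition, and its derivative is again semialgebraic [BCR98]. Apply this on the unit circle to $h(\theta)=\gamma(\cos\theta,\sin\theta)$ and $\kappa=h+h''$. We get a finite nonempty set $\Theta$ of *singular directions*, closed under reversal, such that $h$ is analytic and $\kappa$ is monotone on each arc between them. If $y\neq0$ has direction $\theta\notin\Theta$, then

$$d^{T}\nabla^2\gamma(y)\,d=\kappa(\theta)\frac{\det(y,d)^2}{|y|^3},\qquad 0\le\kappa(\theta)\le \frac{O(1)}{\operatorname{dist}(\theta,\Theta)}. \tag{1}$$

The upper bound holds because $\kappa$ is monotone on each arc and has a finite integral there, as $h$ is Lipschitz. If $\kappa$ vanishes on all arcs, then $\gamma$ is a block norm.

Values of $\gamma$ at rational points can be computed to any number of bits in polynomial time. At a rational point where $\gamma$ is analytic, all its derivatives are algebraic numbers.

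### 3.2 Problem Definitions

The number $K$, the norm $\gamma$ and the rational discount factor $\alpha\in(0,1)$ are fixed throughout. The input consists of rational demand points $a_1,\dots,a_M\in\mathbb R^2$, rational flows $v_{mn}\ge0$ and nonempty rational polyhedra $F_1,\dots,F_K\subseteq\mathbb R^2$. Its binary length is $L$. We call

$$G_m:=\sum_{n=1}^M(v_{mn}+v_{nm})\qquad\text{and}\qquad c_{mn}:=\alpha(v_{mn}+v_{nm})\quad(m\ne n)$$

the *mass* of point $m$ and the *capacity* of edge $mn$.

**Definition 3.2**
The *planar $K$-hub problem* asks for $X=(x_1,\dots,x_K)$ with $x_k\in F_k$ and an assignment $\pi:[M]\to[K]$ minimizing

$$\Phi(X,\pi):=\sum_{m}G_m\,\gamma(x_{\pi(m)}-a_m)+\sum_{m<n}c_{mn}\,\gamma(x_{\pi(m)}-x_{\pi(n)}).$$

Its optimal value is denoted by OPT. It is *unconstrained* if all $F_k=\mathbb R^2$.

Nonnegative masses and symmetric nonnegative capacities arise from flows if and only if

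$$\sum_{n\neq m}c_{mn}\le\alpha G_m\qquad\text{for all } m\in[M]. \tag{2}$$

Indeed, one takes $v_{mn}=c_{mn}/(2\alpha)$ and supplies the missing mass by $v_{mm}$.

**Remark 3.3**
Our reductions use flows $v_{mm}>0$ and coinciding demand points. Both can be avoided. Take two copies of the instance with halved flows, and replace the two self-flows of $m$ by a flow $v_{mm}$ from its first copy to its second. The new cost is the average of two old costs plus a nonnegative term, which vanishes if the copies are assigned alike. Hence OPT is unchanged. Since OPT is Lipschitz in the $a_m$, a small perturbation then separates the points and preserves the gaps established below.

### 3.3 Main Results

The Strong Exponential Time Hypothesis (SETH) [IP01] states that for every $\zeta>0$ there is a clause width for which satisfiability of CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\zeta)n})$.

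**Theorem 3.4**
Let $\gamma$ be semialgebraic. For $\varepsilon\in(0,1)$, a feasible solution of the planar 2-hub problem with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $\varepsilon^{-1}\operatorname{poly}(L,\log(1/\varepsilon))$.

**Theorem 3.5**
Let $\gamma$ be semialgebraic and not a block norm. Then the unconstrained planar 2-hub problem is NP-hard. Under SETH, there is no $\zeta>0$ for which it has a $(1+\varepsilon)$-approximation in time $\varepsilon^{-1+\zeta}\operatorname{poly}(L)$.

**Theorem 3.6**
Let $K\ge3$ and let $\gamma$ be any norm. There is an $\varepsilon>0$ such that approximating the optimal value of the unconstrained planar $K$-hub problem within $1+\varepsilon$ is NP-hard.

The algorithm of [MUH18, Corollary 5.3] solves the 2-hub problem with a block norm exactly in polynomial time. If the unit ball has algebraic extreme points, it is run in the fixed number field they generate, with the assignments computed as minimum cuts. This completes the following dichotomy.

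**Corollary 3.7**
Assume $\mathrm P\ne\mathrm{NP}$, let $K\ge2$ and let $\gamma$ be semialgebraic. The planar $K$-hub problem is polynomially solvable if and only if $K=2$ and $\gamma$ is a block norm.

## 4 Finite Dominating Sets of Lines

In this section we prove Theorem 3.4. We first construct a small set of lines, one of which carries a nearly optimal pair of hubs. Then we solve the problem on a given line.

### 4.1 Construction of the Lines

Let $r\ge30$ be an integer and $\eta=3/r$. Let $\Sigma$ be a set of rational linear forms on $\mathbb R^2$ consisting of

- the two coordinate forms,
- the linear parts of the slack functions of the inequalities defining $F_1$ and $F_2$,
- for each $\theta\in\Theta$, a nonzero form whose kernel makes an angle of at most $\eta^2$ with $\theta$.

**Lemma 4.1**
If $|\varphi(d)|\le\eta|\varphi(y)|$ for all $\varphi\in\Sigma$, then

$$\gamma(y+d)+\gamma(y-d)\le(2+O(\eta^2))\,\gamma(y),$$

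where the hidden constant depends only on $\gamma$.

*Proof.* The coordinate forms give $|d|\le\eta|y|$, so we may assume $|y|=1$. Write $d=cy+d'$ with $d'\perp y$ and $|c|\le\eta$. Let $\Delta$ be the angle between $y$ and the nearest singular direction, and let $\varphi$ be the corresponding form, scaled to unit length. Then

$$|d'|=|\det(y,d)|\le|\varphi(y)||d|+|\varphi(d)|\le2\eta(\Delta+\eta^2).$$

If $\Delta\le\eta^2$, the triangle inequality gives $\gamma(y\pm d)\le(1\pm c)\gamma(y)+O(\eta^3)$.

Otherwise $|d'|\le4\eta\Delta$. For $|s|\le1$, the angle between $y$ and $y+sd$ is then at most $|d'|/(1-\eta)\le\Delta/2$. By (1), the second derivative of $s\mapsto\gamma(y+sd)$ on $[-1,1]$ is $O(\eta^2\Delta^2/\Delta)=O(\eta^2)$. $\square$

Let $\mathcal F$ be the set of the following affine functions of $X=(x_1,x_2)\in\mathbb R^4$: the slacks of the constraints $x_k\in F_k$, and the functions $\varphi(x_k-a_m)$ and $\varphi(x_2-x_1)$ for $\varphi\in\Sigma$, $k\in[2]$, $m\in[M]$. For an integer $\Lambda\geq 1$, define a coarse and a fine set of values by

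$$V_0=\{0\}\cup\{\pm2^j: |j|\le\Lambda\},\qquad V_1=\{0\}\cup\{\pm2^j(1+i/r): |j|\le\Lambda,\ 0\le i<r\},$$

where $i$ and $j$ are integers.

**Definition 4.2**
An *intersection point* is a point $X\in\mathbb R^4$ which is the unique solution of four equations $f_i(X)=v_i$ with $f_i\in\mathcal F$, $v_1,v_2\in V_0$ and $v_3,v_4\in V_1$. Its *line* is the line through $x_1$ and $x_2$, or the horizontal line through $x_1$ if $x_1=x_2$. The set of all these lines is denoted by $\mathcal L$.

Only two of the four values are fine, so $|\mathcal L|=O(|\mathcal F|^4\Lambda^4r^2)$.

**Theorem 4.3**
Let $X\in\mathbb R^4$ be such that every nonzero $|f(X)|$, $f\in\mathcal F$, lies in $[2^{-\Lambda},2^\Lambda]$. Then there is a pair $X'$ of hubs on a common line of $\mathcal L$ with

$$|f(X')-f(X)|\le\eta|f(X)|\qquad\text{for all } f\in\mathcal F. \tag{3}$$

*Proof.* We slide the hubs along their line, round, and slide back.

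*Step 1.* Suppose $e=x_2-x_1\ne0$. If $f(X)=0$, let $J_f=\{0\}$. Otherwise let $J_f\ni f(X)$ be a closed interval between two consecutive elements of $V_0$ of the same sign. The points $Y=X+(s_1e,s_2e)$ with $f(Y)\in J_f$ for all $f$ form a nonempty bounded polygon. Let $Y=(y_1,y_2)$ be a vertex.

Two functions $f_1,f_2\in\mathcal F$ with independent linear parts take values of $V_0$ at $Y$, and

$$|f(Y)-f(X)|\le|f(X)|\qquad\text{for all } f\in\mathcal F. \tag{4}$$

All signs are preserved, so $u=y_2-y_1$ is a nonzero multiple of $e$. Hence $X=Y+(t_1u,t_2u)$ for some $t_1,t_2$.

If $e=0$, take $Y=X$, $u=0$ and $t_1=t_2=0$, and let $f_1,f_2$ be the coordinates of $x_2-x_1$.

*Step 2.* Define intervals $J'_f\ni f(Y)$ in the same way from $V_1$. In the plane given by $f_1=f_1(Y)$ and $f_2=f_2(Y)$, let $Z=(z_1,z_2)$ be a vertex of the polygon on which $f\in J'_f$ for all $f$. Then $Z$ is an intersection point, and

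$$|f(Z)-f(Y)|\le|f(Y)|/r\qquad\text{for all } f\in\mathcal F. \tag{5}$$

*Step 3.* Put $u'=z_2-z_1$ and $X'=Z+(t_1u',t_2u')$. Both hubs of $X'$ lie on the line of $Z$. For every $f\in\mathcal F$ there are $\varphi\in\Sigma$ and $t\in\{t_1,t_2,t_2-t_1\}$ with

$$f(X)=f(Y)+t\varphi(u),\qquad f(X')=f(Z)+t\varphi(u').$$

Apply (5) to $f$ and to $\varphi(x_2-x_1)$, and then use (4). This gives

$$|f(X')-f(X)|\le\frac{|f(Y)|+|t\varphi(u)|}{r}\le\frac{3|f(X)|}{r}.\qquad\square$$

### 4.2 Two Hubs on a Given Line

Let $h_1,\dots,h_M$ be convex rational sequences on $\{0,\dots,N\}$, $N\ge2$, given by evaluation oracles. Let $I_1,I_2\subseteq\{0,\dots,N\}$ be intervals, and let $c(U)$ be the capacity of the cut defined by $U\subseteq[M]$. We minimize

$$g(s,t,U):=\sum_{m\notin U}h_m(s)+\sum_{m\in U}h_m(t)+(t-s)\,c(U) \tag{6}$$

over $s\in I_1$ and $t\in I_2$ with $s\le t$, and over $U\subseteq[M]$.

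With $f_i(U)=c(U)+\sum_{m\in U}(h_m(i+1)-h_m(i))$, we have

$$g(s,t,U)=\sum_m h_m(s)+\sum_{i=s}^{t-1}f_i(U). \tag{7}$$

For $s<t$ let $f_{s,t}$ be the average of $f_s,\dots,f_{t-1}$. It is a cut function plus a modular function. Its inclusion-minimal minimizer $U(s,t)$ is therefore found by one minimum cut computation. Put $g(s,t)=g(s,t,U(s,t))$.

**Lemma 4.4**

(i) If $s<t$, $s'<t'$, $s\le s'$ and $t\le t'$, then $U(s',t')\subseteq U(s,t)$.

(ii) If $s\le s'<t'\le t$, then $g(s,t')+g(s',t)\le g(s,t)+g(s',t')$.

*Proof.* Write $U=U(s,t)$, $U'=U(s',t')$, $f=f_{s,t}$ and $f'=f_{s',t'}$.

(i) By convexity of the $h_m$, the function $f'-f$ is modular with nonnegative weights. Submodularity of $f$ gives

$$f'(U')-f'(U\cap U')\ge f(U')-f(U\cap U')\ge f(U\cup U')-f(U)\ge0.$$

Thus $U\cap U'$ minimizes $f'$, and so $U'\subseteq U$.

(ii) Since $f'$ is submodular and minimized by $U'$, both $f'(U\cup U')$ and $f'(U\cap U')$ are at most $f'(U)$. For $A\subseteq B$, the difference $f_i(B)-f_i(A)$ is nondecreasing in $i$. Hence

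$$f_i(U\cup U')\le f_i(U)\quad(i<s'),\qquad f_i(U\cap U')\le f_i(U)\quad(i\ge t').$$

For $s'\le i<t'$ we use the submodular inequality for $f_i$. Summing over $i$ in (7) yields

$$g(s,t',U\cup U')+g(s',t,U\cap U')\le g(s,t,U)+g(s',t',U').\qquad\square$$

**Theorem 4.5**
Problem (6) can be solved exactly with $O(M^2\log^2N)$ minimum cut computations and $\operatorname{poly}(M,\log N)$ further operations and oracle calls.

*Proof.* The case $s=t$ is a convex problem in one variable and is solved by bisection. So let $s<t$, and fix $s\in I_1$ with $s<\max I_2$.

By Lemma 4.4(i), the sets $U(s,t)$ are nested in $t$. They are constant on each of at most $M+1$ intervals, which bisection finds with $O(M\log N)$ cuts. On each interval $g(s,\cdot)$ is convex. Thus the smallest minimizer $t(s)$ of $g(s,\cdot)$ over $\{t\in I_2: t>s\}$ can be computed within the same bound.

We claim that $t(s)$ is nondecreasing. Suppose $s<s'$ and $t'=t(s')<t=t(s)$. Then $s<s'<t'<t$, and we have $g(s,t')>g(s,t)$ and $g(s',t)\ge g(s',t')$. This contradicts Lemma 4.4(ii).

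By Lemma 4.4(i), the sets $U(s,t(s))$ are therefore nested in $s$. A second bisection finds their intervals of constancy with $O(M\log N)$ evaluations of $t(\cdot)$. On an interval with set $U$, we have

$$g(s,t(s))=\min\{g(s,t,U): t\in I_2,\ t>s\}.$$

Here $g(s,t,U)=A(s)+B(t)$ with convex sequences $A$ and $B$. The minimum equals $A(s)+B(\max\{s+1,t_0\})$, where $t_0$ minimizes $B$ on $I_2$. This is convex in $s$ and is minimized by bisection. $\square$

### 4.3 The Approximation Scheme

**Algorithm 1:** Approximating the planar 2-hub problem

*Data:* An instance with bounded regions and $\mathrm{OPT}>0$, and $\varepsilon\in(0,1)$.
*Result:* A solution of cost $(1+O(\varepsilon))\mathrm{OPT}$.

1. Compute $\mathcal L$ for $r=\lceil30/\sqrt\varepsilon\rceil$ and a sufficiently large $\Lambda=\operatorname{poly}(L,\log(1/\varepsilon))$.
2. For every line of $\mathcal L$ meeting $F_1$ and $F_2$, and for both of its orientations, discretize the line and solve (6).
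3. Return the solution with the smallest computed value.

*Proof of Theorem 3.4.* For the $l_1$-norm, OPT is the value of a linear program of polynomial size, given by an optimal assignment. By equivalence of norms, the optimal value for $\gamma$ is either zero or lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. The first case is recognized and solved by the algorithm of [MUH18] for the $l_1$-norm.

In an optimal solution, a hub serving a point with $G_m>0$ is within distance $\mathrm{OPT}/G_m$ of it. Any other hub can be moved freely within its region. We may therefore intersect the $F_k$ with a box of radius $2^{\operatorname{poly}(L)}$.

Write the optimal hubs as convex combinations of vertices of the $F_k$ and round the coefficients. This gives a feasible rational solution $(X,\pi)$ of length $\operatorname{poly}(L,\log(1/\varepsilon))$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. Theorem 4.3 applies to $X$. By (3), both $X'$ and $X''=2X-X'$ are feasible. Applying Lemma 4.1 to each term of $\Phi$, we obtain

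$$\Phi(X',\pi)\le(2+O(\varepsilon))\Phi(X,\pi)-\Phi(X'',\pi)\le(1+O(\varepsilon))\mathrm{OPT}.$$

It remains to describe the discretization. Parametrize a line rationally as $p+se$, such that its intersections with $F_1$ and $F_2$ correspond to subintervals of $[0,N]$ with integer endpoints. Restricting the hubs to integer parameters costs at most $O(|e|\sum_mG_m)$.

Let $h_m(s)$ be a rational approximation of $G_m\gamma(p+se-a_m)$ with error at most $\delta$, plus $2\delta s^2$. The added term makes $h_m$ a convex sequence. Multiply all capacities by a nonnegative $\delta$-approximation of $\gamma(e)$. Choosing first $|e|$ and then $\delta$ small enough makes all errors at most $\varepsilon\,\mathrm{OPT}$, while $\log N$ and $\log(1/\delta)$ remain polynomial in $L$ and $\log(1/\varepsilon)$.

By Theorem 4.5, each line takes time $\operatorname{poly}(L,\log(1/\varepsilon))$. There are $\varepsilon^{-1}\operatorname{poly}(L,\log(1/\varepsilon))$ lines. Rescaling $\varepsilon$ by a constant finishes the proof. $\square$

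## 5 Lower Bounds for Two Hubs

Throughout this section, $\gamma$ is semialgebraic and not a block norm. Theorem 3.5 follows from the next statement.

**Theorem 5.1**
Fix $\zeta>0$ and a clause width. From a CNF formula of this width in $n$ variables, with $n$ sufficiently large, one can compute in polynomial time an unconstrained 2-hub instance and a rational $\tau'>0$ such that

- $\mathrm{OPT}\le\tau'$ if the formula is satisfiable, and
- $\mathrm{OPT}\ge(1+2^{-(1+\zeta)n})\,\tau'$ otherwise.

*Proof of Theorem 3.5.* NP-hardness is immediate. Approximating OPT with $\varepsilon=2^{-(1+\zeta)n-1}$ decides satisfiability. A running time of $\varepsilon^{-1+\zeta}\operatorname{poly}(L)$, where we may assume $\zeta<1$, would thus give time $2^{(1-\zeta^2)n}\operatorname{poly}(n)$ for every clause width. This contradicts SETH. $\square$

The proof of Theorem 5.1 has three steps.

*Step 1:* Heavy demand points hold the hubs near fixed positions. Light demand points act as binary variables. Optimizing the hub positions produces a smooth cost term $W$ which couples these variables.

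*Step 2:* The quadratic part of $W$, together with a cut function, forces the variables to represent a sequence of digits and their complements. All digit sequences have the same cost.

*Step 3:* With complements available, further cut terms can cancel the higher order terms of $W$ and count the violated clauses.

### 5.1 The Geometric Frame

Choose independent rational vectors $p,p'$ at which $\gamma$ is analytic with nonzero Hessian. Choose a rational $e\ne0$ at which $\gamma$ is analytic and

$$|\langle\nabla\gamma(p),e\rangle|<\tfrac\alpha2\gamma(e). \tag{8}$$

Then $e$ is not parallel to $p$. Let $X^*=(x_1^*,x_2^*)=(0,e)$.

We use rational constants $R,Q\ge1$ and $\xi>0$. *Cluster* $k\in[2]$ consists of four *anchors*: the points $x_k^*\pm\xi p$ with mass $Q$ and the points $x_k^*\pm\xi p'$ with mass $1$. Let $A(X)$ be the sum of the mass-weighted distances from the anchors of cluster $k$ to $x_k$, over both clusters.

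The function $A$ is convex, and $\nabla A(X^*)=0$ by symmetry. Its Hessian $H$ at $X^*$ has two equal diagonal blocks

$$\tfrac2\xi\bigl(Q\nabla^2\gamma(p)+\nabla^2\gamma(p')\bigr), \tag{9}$$

which are positive definite by (1). So $X^*$ is its unique minimizer.

All other demand points lie at the four *sites* $b_j=x_k^*-\sigma Rp$, where $j=(k,\sigma)\in[2]\times\{+,-\}$. Define

$$D(X)=\gamma(x_2-x_1),\qquad\lambda_j(X)=\frac{\gamma(x_2-b_j)-\gamma(x_1-b_j)}{D(X)},$$

$$\Gamma_{jj'}=\gamma(e)\,\nabla\lambda_j(X^*)^TH^{-1}\nabla\lambda_{j'}(X^*).$$

**Lemma 5.2**
The constants $R,Q,\xi$ can be chosen such that the following holds.

(i) The norm is analytic at all $x_k^*-b_j$, and $|\lambda_j(X^*)|<\alpha/2$.

(ii) $A(X^*)$ is smaller than the distance between any two anchors of different clusters.

(iii) There are rational $\omega_j\in(0,1]$ and $\mu>\nu>0$ such that $\hat\Gamma_{jj'}:=\omega_j\omega_{j'}\Gamma_{jj'}$ satisfies

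$$\hat\Gamma_{(k,+),(k,-)}<-\mu,\qquad|\hat\Gamma_{(1,\sigma),(2,\sigma')}|<\nu\qquad\text{for all }k,\sigma,\sigma'.$$

*Proof.* Let $\chi(s)=\gamma(p+se)$, so that $\chi''(0)>0$. For $j=(k,\sigma)$, the vectors $x_1^*-b_j$ and $x_2^*-b_j$ have the form $\sigma R(p+se)$. The two values of $s$ are $0,\sigma/R$ if $k=1$, and $-\sigma/R,0$ if $k=2$. Hence

$$\lambda_j(X^*)=\sigma\chi'(0)/\gamma(e)+O(1/R),$$

and (i) follows from (8) for large $R$.

Euler's identity gives

$$\langle\nabla\gamma(p+se),p\rangle=\chi(s)-s\chi'(s)=\gamma(p)-\tfrac12\chi''(0)s^2+O(s^3).$$

Let $g_j=(g_{j1},g_{j2})$ consist of the derivatives of $\lambda_j$ at $X^*$ in the directions $(p,0)$ and $(0,p)$. The gradient $\nabla\gamma$ is odd and positively homogeneous of degree zero, and $D$ is constant in direction $(p,p)$. Therefore

$$g_{j1}+g_{j2}=(-1)^k\sigma\frac{\chi''(0)}{2\gamma(e)R^2}+O(R^{-3}),\qquad g_{j2}=\sigma c_1+O(R^{-1}),$$

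where $\gamma(e)c_1=\gamma(p)-\chi'(0)\langle\nabla\gamma(e),p\rangle/\gamma(e)$. We have $c_1>0$ by (8) and $|\langle\nabla\gamma(e),p\rangle|\le\gamma(p)$. Thus, for a constant $c_2>0$, the vector $\sigma g_j$ is a positive multiple of

$$\bigl(-1+(-1)^kc_2R^{-2}+O(R^{-3}),\ 1\bigr).$$

The angle between $g_{(k,+)}$ and $-g_{(k,-)}$ is therefore $O(R^{-3})$. The lines spanned by $g_{(1,\sigma)}$ and $g_{(2,\sigma')}$ meet at an angle of exact order $R^{-2}$. We fix $R$ so large that the unit vectors $\bar g_j=g_j/|g_j|$ satisfy

$$-\langle\bar g_{(k,+)},\bar g_{(k,-)}\rangle>|\langle\bar g_{(1,\sigma)},\bar g_{(2,\sigma')}\rangle|\qquad\text{for all }k,\sigma,\sigma'.$$

The two Hessians in (9) have rank one, with kernels spanned by $p$ and $p'$. As $Q\to\infty$, the inverse of the bracket in (9) tends to a positive multiple of $pp^T$. Hence $\Gamma/\xi$, which does not depend on $\xi$, tends to a positive multiple of the Gram matrix of the $g_j$.

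For large $Q$, we obtain (iii) for every $\xi$ by taking $\omega_j$ nearly proportional to $1/|g_j|$ and choosing $\mu,\nu$ accordingly. Finally, (ii) holds for small $\xi$. $\square$

All these constants are fixed from now on. Let $\mathcal U$ be a closed ball around $X^*$ on which $A$, $D$ and all $\gamma(x_k-b_j)$ are analytic, $|\lambda_j|<\alpha$, and $\gamma(e)/2\le D\le2\gamma(e)$. For $\rho\in\mathbb R$ and $t\in\mathbb R^4$ put

$$A_1(X)=\sum_j\gamma(x_1-b_j)+2D(X),\qquad\tau(\rho)=A(X^*)+\rho A_1(X^*),$$

$$\Omega(X,\rho,t)=\frac{A(X)+\rho A_1(X)-\tau(\rho)}{D(X)}+\sum_jt_j\bigl(\lambda_j(X)-\lambda_j(X^*)\bigr),$$

$$W(\rho,t)=\min_{X\in\mathcal U}\Omega(X,\rho,t).$$

At $(\rho,t)=0$, the unique minimizer is $X^*$, and the Hessian there is $H/\gamma(e)$. By the implicit function theorem, the minimizer and $W$ are analytic near $0$. Differentiating the optimality condition gives

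$$W(0)=0,\qquad\nabla W(0)=0,\qquad\nabla_t^2W(0)=-\Gamma. \tag{10}$$

The Taylor coefficients of $W$ are rational expressions in derivatives of $\gamma$ at rational points, so they are algebraic.

**Definition 5.3**
Let $\rho>0$ be rational. A *$\rho$-model* consists of binary variables $z_m$ with sites $j(m)$ and positive rational masses $G_m$ of total at most $\rho$, together with a rational multilinear polynomial $q(z)$ of degree at most two, such that

(a) the coefficients of degree two are nonpositive,

(b) $|q(0)|\le\rho$,

(c) for each $m$, the absolute coefficients of the monomials containing $z_m$ sum to at most $\alpha G_m/2$.

With $t_j(z)=\sum_{j(m)=j}G_mz_m$, its *value* is $V=\min_z\,[\,W(\rho,t(z))+q(z)\,]$.

**Lemma 5.4**
For sufficiently small $\rho$, every $\rho$-model can be converted in polynomial time into an unconstrained 2-hub instance with $\mathrm{OPT}=\tau(\rho)+\vartheta V$ for some $\vartheta\in[\gamma(e)/2,\,2\gamma(e)]$.

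*Proof.* Take the eight anchors, and select an anchor $o_k$ in cluster $k$. For each variable, place a point of mass $G_m$ at $b_{j(m)}$. At each site add a *filler* point which raises the total mass there to $\rho$. A filler of mass $G$ is joined to $o_1$ by an edge of capacity $\alpha G$.

The remaining edges represent the polynomial

$$\tilde q(z)=2\rho+q(z)-\sum_mG_m\lambda_{j(m)}(X^*)z_m.$$

Replace each term $-cz_mz_{m'}$ by $\frac c2|z_m-z_{m'}|-\frac c2(z_m+z_{m'})$, and create an edge $mm'$ of capacity $c/2$. Collect the linear terms as $u_mz_m$. If $u_m\ge0$, join $m$ to $o_1$ with capacity $u_m$. Otherwise write $u_mz_m=|u_m|(1-z_m)-|u_m|$ and join $m$ to $o_2$ with capacity $|u_m|$.

By (c) and Lemma 5.2(i), the capacities at $m$ sum to at most $\alpha G_m$. In particular $\sum_m|u_m|\le\rho$, so the remaining constant lies in $[0,3\rho]$. It becomes the capacity of the edge $o_1o_2$. The total capacity is $O(\rho)$, so (2) also holds at the anchors.

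Clearly $\mathrm{OPT}\le A(X^*)+O(\rho)$. By Lemma 5.2(ii), no hub of an optimal solution serves anchors of both clusters. After renaming the hubs, cluster $k$ is served by hub $k$. Then $A(X)\le A(X^*)+O(\rho)$, which forces $X\in\mathcal U$. Since $|\lambda_j|<\alpha$ on $\mathcal U$, moving a filler to hub 1 does not increase the cost.

It suffices to consider solutions of this form. Let $z_m=1$ mean that $m$ uses hub 2. The cut then has capacity $\tilde q(z)$, and

$$\begin{aligned}\Phi&=A(X)+\rho\sum_j\gamma(x_1-b_j)+D(X)\Bigl(\sum_jt_j(z)\lambda_j(X)+\tilde q(z)\Bigr)\\&=\tau(\rho)+D(X)\bigl(\Omega(X,\rho,t(z))+q(z)\bigr).\end{aligned}$$

The minimum of the last bracket over $X\in\mathcal U$ and $z$ is $V$. The claim follows from the bounds on $D$. $\square$

### 5.2 Encoding Digits

Fix a rational $C$ larger than $\mu$ and all $|\hat\Gamma_{jj'}|$. Fix an integer $C_0\ge1+8C/(\mu-\nu)$, and note that $C_0\ge9$. Given $\zeta$, choose positive integers $h$ and $\beta$ with

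$$\Bigl(1+\frac3{2h}\Bigr)\Bigl(1+\frac{\log_2C_0}\beta\Bigr)<1+\zeta. \tag{11}$$

Let $N=2^\beta$ and $B=C_0N$. Let $d$ be the smallest multiple of $h$ with $2\beta d\ge n$, and put

$$\rho=B^{-d/h},\qquad\delta=\rho^{2h+3}.$$

Since $\rho$ is exponentially small in $n$, we have $n^{O(1)}\rho\to0$. Hidden constants may now depend on $\zeta$ and on the clause width.

For each $g=(k,l)\in[2]\times[d]$ we create a *group* of weight $w_g=B^{-l}\ge\rho^h$, and call $l$ its level. It has two *rows* of variables $z_{g\sigma1},\dots,z_{g\sigma(N-1)}$, one for each sign $\sigma$. A variable $m$ in row $\sigma$ has weight $w_m=w_g$, site $(k,\sigma)$ and mass $\rho\,\omega_{(k,\sigma)}w_g$. These are the *primary* variables. Their total mass is at most $4N\rho/(B-1)\le\rho/2$.

Let $f_g(z)=\sum_{\sigma,i}z_{g\sigma i}-(N-1)$. A group is *valid* if $f_g=0$ and both rows are nonincreasing. The number of ones in its row $+$ is then its *digit*, which can be any number in $\{0,\dots,N-1\}$. In a valid group every variable has a *complement*, since

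$$1-z_{g+i}=z_{g-(N-i)}.$$

Let $\operatorname{err}(z)$ be the sum of $w_g^2$ over all invalid groups. Define

$$E(z)=\frac\mu2\sum_gw_g^2f_g^2-\sum_{\{g,g'\}}C_{gg'}w_gw_{g'}f_gf_{g'}+2C\sum_{g,\sigma}w_g^2\sum_{i<i'}z_{g\sigma i'}(1-z_{g\sigma i}).$$

The middle sum runs over unordered pairs of distinct groups, with $C_{gg'}=\nu$ for equal levels and $C_{gg'}=C$ otherwise. All polynomials in $z$ are made multilinear by $z_m^2=z_m$.

**Lemma 5.5**

(i) For $m\neq m'$, the coefficient of $z_mz_{m'}$ in $E$ is at most $-w_mw_{m'}(\hat\Gamma_{j(m)j(m')}+c_3)$, for a constant $c_3>0$.

(ii) $E(z)=0$ if all groups are valid, and $E(z)\ge\frac{\mu-\nu}4\operatorname{err}(z)$ for all binary $z$.

*Proof.* (i) After division by $w_mw_{m'}$, the coefficient is $\mu-2C$ within a row, $\mu$ between the two rows of a group, and $-C_{gg'}$ between different groups. In each case it is strictly smaller than $-\hat\Gamma_{j(m)j(m')}$, by Lemma 5.2(iii) and the choice of $C$. There are only finitely many cases.

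(ii) The first claim is clear. The first sum and the pairs of equal level together contribute at least $\frac{\mu-\nu}2\sum_gw_g^2f_g^2$. The pairs formed by $g$ with groups of larger level contribute at most

$$Cw_g|f_g|\cdot\frac{2Nw_g}{B-1}\le\frac{\mu-\nu}4w_g^2f_g^2$$

in absolute value. Here we used $|f_{g'}|\le N$ and the integrality of $f_g$. Finally, a row which is not nonincreasing contributes at least $2Cw_g^2$ to the last sum. $\square$

### 5.3 Cancelling Higher Order Terms

For a set $I$ of primary variables put $z^I=\prod_{m\in I}z_m$ and

$$w_I=\max\Bigl\{\rho^{2h},\ \prod_{m\in I}w_m\Bigr\}.$$

For $T=\sum_IT_Iz^I$ let $\|T\|=\sum_I|T_I|/w_I$. We say that $T$ has *order $s$* if its degree is bounded by a constant and $\|T\|\le n^{O(1)}\rho^s$.

Since $w_{I\cup I'}\ge w_Iw_{I'}$, orders add under multiplication. Moreover $|T(z)|\le\|T\|$ for binary $z$. The absolute coefficients of the monomials containing $z_m$ sum to at most $w_m\|T\|$.

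**Lemma 5.6**
A polynomial $T$ of order $s$ can be decomposed in polynomial time as

$$T(z)=u(z)-\sum_Ir_Iz^I+Z(z),$$

where $u$ is affine, the sets $I$ are nonempty, $r_I>0$, both $u$ and $\sum_I r_Iz^I$ have order $s$, and $|Z(z)|\le n^{O(1)}\rho^s\operatorname{err}(z)$ for binary $z$.

*Proof.* Only terms $cz^I$ with $c>0$ and $|I|\ge2$ need treatment. List $I=\{m_1,\dots,m_a\}$ by nonincreasing weight. Then

$$z^I=z_{m_a}-\sum_{i<a}(1-z_{m_i})\prod_{i'>i}z_{m_{i'}}.$$

Replace each $1-z_{m_i}$ by the complement of $m_i$. Complements have equal weights, so every resulting monomial $z^{I'}$ satisfies $w_{I'}\ge w_I$. Hence the order is preserved.

The replacement for $m_i$ causes an error only if the group of $m_i$ is invalid. This error is at most $c\le\|T\|w_I\le\|T\|w_{m_i}^2$, because $w_{m_a}\le w_{m_i}$ and $\rho^h\le w_{m_i}$. There are polynomially many replacements. $\square$

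*Proof of Theorem 5.1.* The $2d$ digits have $2\beta d\ge n$ bits. We read $n$ of them as a truth assignment. In a valid group, any function of the digit is an affine function of the row $+$. Hence there is a polynomial $S(z)$ of bounded degree, with absolute coefficient sum $n^{O(1)}$, which counts the violated clauses whenever all groups are valid.

Let $P$ be the Taylor polynomial of $W$ at $0$ of degree $2h+3$, with its nonzero coefficients rounded to rationals within $\delta$. By (10) it has no constant or linear terms, and

$$W(\rho,t)=P(\rho,t)+O(\rho\delta)\qquad\text{for }t\in[0,\rho]^4. \tag{12}$$

Let $P_2$ be its quadratic part. Let $t^0(z)$ be the contribution of the primary variables to $t$. The constant $\rho$ and the entries of $t^0$ have order 1, and $E$ has order 0.

*The form of the model.* A *gadget* $(I,r)$, with $I\ne\emptyset$ and $r>0$, is a new variable $y$ of mass $8|I|r/\alpha$ at site $(1,+)$. For a list of gadgets and an affine function $u$, let

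$$q(z,y)=\rho^2E(z)-P_2(\rho,t^0(z))+u(z)+\sum_{\text{gadgets}}r\,y\Bigl(-1+2\sum_{m\in I}(1-z_m)\Bigr).$$

Let $\hat q(z)$ and $\hat t(z)$ arise from $q$ and $t$ by substituting $y=z^I$ for every gadget. A gadget then contributes $-rz^I$ to $\hat q$.

*The induction.* For $s=3,\dots,2h+4$ we construct $u$ and a list of gadgets, with $u$ and $\sum rz^I$ of order 3, such that

$$P(\rho,\hat t(z))+\hat q(z)=\rho^2E(z)+\delta S(z)+Z_s(z)-T_s(z). \tag{13}$$

Here $T_s$ has order $s$, and $|Z_s(z)|\le n^{O(1)}\rho^3\operatorname{err}(z)$.

*Induction base.* Take $u=0$, no gadgets, $Z_3=0$ and

$$T_3=\delta S-(P-P_2)(\rho,t^0).$$

This has order 3, since $w_I\ge\rho^{2h}$ for all $I$.

*Induction step.* Decompose $T_s=u'-\sum r_Iz^I+Z$ by Lemma 5.6. Add $u'$ to $u$ and append the gadgets $(I,r_I)$. Then $\hat q$ increases by $T_s-Z$.

The vector $\hat t$ has order 1 and changes by a term of order $s$. Every monomial of $P$ has degree at least two, so $P(\rho,\hat t)$ changes by a polynomial of order $s+1$. Call this polynomial $-T_{s+1}$ and put $Z_{s+1}=Z_s-Z$. This establishes (13) for $s+1$.

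The number of rounds and all degrees are bounded by constants. The construction therefore takes polynomial time.

*Verification of Definition 5.3.* The gadgets have total mass at most $n^{O(1)}\rho^3\le\rho/2$. By (10), the coefficient of $z_mz_{m'}$ in $-P_2(\rho,t^0(z))$ is

$$\rho^2w_mw_{m'}\bigl(\hat\Gamma_{j(m)j(m')}+O(\delta)\bigr).$$

Together with Lemma 5.5(i), this gives (a) for pairs of primary variables. The products $yz_m$ have coefficient $-2r$.

Condition (b) holds because $|q(0)|\le n^{O(1)}\rho^2$. For a primary variable, the sum in (c) is at most $n^{O(1)}\rho^2w_m$, whereas its mass is $\rho\,\omega_{j(m)}w_m$. For a gadget variable the sum is at most $4|I|r$. So (c) holds for large $n$.

*The value of the model.* By (10), the derivatives $\partial W/\partial t_j$ are $O(\rho)$ on $[0,\rho]^4$. Flipping a gadget variable thus changes $W$ by $O(\rho r)$. If $y\ne z^I$, the flip decreases $q$ by at least $r$. Hence every minimizer has $y=z^I$ for all gadgets. From (12), and (13) with $s=2h+4$, we get

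$$V=\min_z\bigl(\rho^2E(z)+\delta S(z)+Z_{2h+4}(z)\bigr)+o(\delta).$$

*Case 1: All groups are valid.* The bracket equals $\delta$ times the number of violated clauses.

*Case 2: Some group is invalid.* Then $\operatorname{err}(z)\ge\rho^{2h}$, and so $|\delta S(z)|\le n^{O(1)}\rho^3\operatorname{err}(z)$. By Lemma 5.5(ii), the bracket is at least

$$\Bigl(\frac{\mu-\nu}4\rho^2-n^{O(1)}\rho^3\Bigr)\operatorname{err}(z)\ge\delta.$$

For large $n$, we conclude that $V\le\delta/16$ if the formula is satisfiable and $V\ge\delta/2$ otherwise. By Lemma 5.4, the two cases give

$$\mathrm{OPT}\le\tau(\rho)+\gamma(e)\delta/8\qquad\text{and}\qquad\mathrm{OPT}\ge\tau(\rho)+\gamma(e)\delta/4.$$

Compute a rational $\tau'$ in the lower half of this gap. We have $\tau'=O(1)$ and

$$\log_2(1/\delta)=\Bigl(2+\frac3h\Bigr)\,d\,(\beta+\log_2C_0),\qquad d\le \frac n{2\beta}+h.$$

By (11), the relative gap exceeds $2^{-(1+\zeta)n}$ for large $n$. $\square$

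**Remark 5.7**
The gap in Theorem 5.1 is visible with polynomially many bits. The hardness therefore does not come from comparing sums of radicals, and it also excludes approximation in time $\operatorname{poly}(L,\log(1/\varepsilon))$ unless P = NP. It is NP-hardness in the weak sense, since the flows span an exponential range. Without the modification of Remark 3.3, the demand points occupy at most twelve fixed positions.

## 6 Three or More Hubs

We need the following known fact about normed planes and include its short proof.

**Lemma 6.1**
For every norm there are $b_1,b_2,b_3$ with $\gamma(b_i)=1$ whose three mutual distances equal some $d\in[1,2]$.

*Proof.* First let $\gamma$ be strictly convex, and fix a unit vector $u$. By the monotonicity lemma [MSW01], $\gamma(u-v)$ increases strictly from $0$ to $2$ as $v$ moves from $u$ to $-u$ along either half of the unit circle. Let $v(d)$ and $w(d)$ be the points at distance $d$ from $u$ on the two halves. They depend continuously on $d$.

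We have $w(1)=u-v(1)$, so $\gamma(v(1)-w(1))=\gamma(2v(1)-u)\ge1$. Also $v(2)=w(2)$. Hence $\gamma(v(d)-w(d))=d$ for some $d\in[1,2]$. For a general norm, apply this to $\gamma+\xi|\cdot|$ and take a convergent subsequence as $\xi\to0$. $\square$

*Proof of Theorem 3.6.* The reduction of [DJP+94] maps a graph with $n$ edges and maximum cut $\mathrm{MC}$ to a weighted graph with three terminals. This graph has total weight $O(n)$ and minimum three-terminal cut $c^*n-\mathrm{MC}$, for an absolute constant $c^*$. Approximating MC within some constant factor is NP-hard [Hås01], and $\mathrm{MC}\ge n/2$. It is therefore NP-hard to estimate the minimum three-terminal cut within $\varepsilon_0n$, for some $\varepsilon_0>0$.

Use the edge weights as capacities. Place every nonterminal at the origin, with mass equal to its weighted degree divided by $\alpha$. Let $G=O(n)$ be the sum of these masses. Place the terminals at the points $b_1,b_2,b_3$ of Lemma 6.1. Add isolated demand points at distinct positions $b_4,\dots,b_K$ with $\gamma(b_k)\ge3$. The $K$ points $b_k$ receive mass $Qn$ each, for a large constant $Q$. Then (2) holds.

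Placing the hubs at the $b_k$ costs $O(n)$, independently of $Q$. So in an optimal solution no hub serves two of the $b_k$, and each hub serves exactly one. Moving a hub onto this point does not increase the cost, because $Qn$ exceeds $G$ plus the total capacity. We may thus assume $x_k=b_k$.

Now reassign all nonterminals served by hubs $k\ge4$ to hub 1. Each such point $m$ saves at least $2G_m$ in distance cost, and its edges afterwards cost at most $d\alpha G_m\le2G_m$. Hence

$$\mathrm{OPT}=G+d\,(c^*n-\mathrm{MC})=O(n).$$

Replacing the $b_k$ by fixed rational points within distance $\xi$ changes OPT by at most $KQn\xi$. For small constants $\xi$ and $\varepsilon$, a $(1+\varepsilon)$-approximation of OPT therefore determines the minimum three-terminal cut within $\varepsilon_0n$. $\square$

## 7 Conclusion and Future Research

We have classified the planar single allocation hub problem for every fixed number $K\ge2$ of hubs and every semialgebraic norm. Two hubs with a block norm form the only polynomial case, unless P = NP. For two hubs and any other semialgebraic norm, the best exponent of $1/\varepsilon$ in an approximation scheme is exactly one under SETH. For three or more hubs there is no polynomial approximation scheme, unless P = NP.

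Several questions remain. We have not optimized the dependence on $M$ in Algorithm 1, and it is worse than in [MUH18]. For $K\ge3$ we have not determined the best approximation ratio as a function of $\alpha$ and the norm. Finally, the lines in $\mathbb R^d$ have $2(d-1)$ parameters, and it would be interesting to know whether $d-1$ is the optimal exponent of $1/\varepsilon$ for two hubs in Euclidean $d$-space.
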